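# Piecewise affine systems identification in polynomial time

Claude

*Autonomous unpublished manuscript*

***Abstract*— The learning theory of piecewise affine identification describes the minimizer of the prediction error, whose computation is NP-hard. We show that Gaussian process noise and a dithered input remove this obstacle when the number of affine pieces is fixed. For continuous piecewise affine ARX systems of bounded power, we compute from a single trajectory a model of the same structure whose cost is within $\epsilon$ of the global minimum. Time and data are polynomial in the order and in $1/\epsilon$, and no mixing, identifiability or separation of the pieces is assumed. For hinging hyperplane systems with distinct hinges, the generalization error attains the parametric rate. These bounds are not polynomial in the signal-to-noise ratio, and in general cannot be unless NP = RP. For systems with distinct modes, continuous or not, we obtain a bound that is polynomial in this ratio too.**

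## I. INTRODUCTION

This paper concerns the identification of a piecewise affine autoregressive exogenous (PWARX) system from one record of input-output data, and the amount of computation that this requires.

In the Prediction Error Minimization (PEM) approach, a predictor $f$ is scored by

$$J_t(f)=\frac1t\sum_{k=1}^t\big(y_k-f(x_k)\big)^2, \tag{1}$$

where $y_k$ is the output and $x_k\in\mathbb R^d$ collects past inputs and outputs. Prandini [1] proved that the minimizer of (1) over hinging hyperplane models is asymptotically optimal for geometrically beta-mixing data. She pointed to three further questions: finite data records, more general hybrid models, and stability-like conditions in place of mixing.

That analysis, like later finite-sample theories of least squares [2], takes the minimizer as given. Minimizing (1) over piecewise affine models is, however, NP-hard [3], even for a sum of two rectified linear units (ReLUs) [4]. The exact method of [3] is exponential in $d$, and the kernel method of [5] is exponential in the inverse accuracy. The guarantees therefore concern a model that no efficient algorithm is known to produce.

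Here we show that such a model can be computed when the data come from a noisy system in the model class. For a fixed number of pieces we obtain three results.

1. For continuous systems with a bounded signal-to-noise ratio, PEM can be solved to accuracy $\epsilon$ with time and data polynomial in $d/\epsilon$. Pieces may coincide, nearly cancel, or be rarely active.
2. For hinging hyperplane systems with distinct hinges, one further linear regression gives a generalization error of order $d/t$.
3. Systems with distinct modes, including discontinuous ones, can be identified in time polynomial also in the signal-to-noise ratio.

To our knowledge, these are the first such guarantees for general PWARX systems that do not use an optimization oracle.

The closest result for dynamical systems is that of Block, Simchowitz and Tedrake [6]. They obtain regret of order $t^{35/36}$ for separated modes, given an oracle that minimizes (1). Their setting is online and their noise is more general than ours. For independent Gaussian regressors, efficient methods are known for well-conditioned max-affine models [7] and for sums of a fixed number of ReLUs [8]. For general ReLU networks of fixed size, the algorithm of [9] takes time exponential in $1/\epsilon$. Our first result makes this dependence polynomial (Remark 2).

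Our starting point is the decoupling polynomial of Vidal, Soatto, Ma and Sastry [10], who recover the modes by differentiating it. We correct for noise as in [11]. In our setting this polynomial need not be identifiable, and its estimate may have repeated or spurious factors. The main new step, Proposition 1, extracts the relevant slopes from any polynomial that approximately vanishes on the graph of the system. Other borrowed ideas are exhaustive search in an estimated subspace [9], shift Harnack inequalities [12], regression on an estimated partition [13], and unbiased correction of noisy labels [14].

Section II describes the systems and the assumptions. Section III states and proves the results, and Section IV concludes.

## II. MATHEMATICAL FRAMEWORK

Let $x_k=[y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-m}]^T$ and $d=n+m$. For $k\ge -d$ the data obey

$$y_k=f^\circ(x_k)+e_k,\qquad u_k=g_k(x_k)+v_k. \tag{2}$$

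The initial condition and the noises up to time $k$ generate the $\sigma$-algebra $\mathcal F_k$. We write $|\cdot|$ for the Euclidean norm, $x^{(i)}$ for the coordinates of $x$, and $\|h\|_t^2=t^{-1}\sum_{k=1}^t h(x_k)^2$. The gradient of an affine function is called its slope. A known number $R\ge1$ bounds all gains and signal levels.

*Assumption 1:* The variables $e_k\sim N(0,\sigma^2)$ and $v_k\sim N(0,\sigma_u^2)$ are independent of each other and of $\mathcal F_{k-1}$, with $1\le\sigma,\sigma_u\le R$. Moreover, $|g_k(x+s)-g_k(x)|\le\sum_iL_i|s^{(i)}|$, where $\sum_iL_i\le R$. □

The variances and the functions $g_k$ are unknown. Constant functions $g_k$ give an open-loop experiment. Since the noise levels are at least one, $R$ plays the role of a signal-to-noise ratio.

We first consider continuous models

$$f(x;\theta)=F\big(\ell_1(x),\dots,\ell_r(x)\big),\qquad \ell_i(x)=\gamma_i+\alpha_i^Tx. \tag{3}$$

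The *link* $F$ belongs to a fixed finite list. Each link is continuous and coincides at every point with one of $K$ linear forms. The parameter $\theta$ comprises the link and the $\ell_i$. It ranges over the set $\Theta$ defined by $|\alpha_i|\le R$ and $|\gamma_i|\le2R^2d$.

This covers the hinging hyperplane models of [1],

$$\ell_0+\sum_{i=1}^p\eta_i|\ell_i|,\qquad \eta_i=\pm1, \tag{4}$$

with $r=p+1$ and $K=2^p$. It also covers every continuous function with $K$ affine pieces, because such a function is a maximum of minima of its pieces [15].

*Assumption 2:* $f^\circ$ has the form (3), with $|\gamma_i^\circ|+\|\alpha_i^\circ\|_1\le R$. For some $\bar x$ with $\|\bar x\|_\infty\le R$, every $x=x_k$ satisfies

$$E\exp\big((v^T(x-\bar x))^2/R^2\big)\le2\quad\text{for all unit vectors }v. \tag{5}$$

□

For statements about new data we also use the empirical counterpart of (5):

$$\frac1t\sum_{k=1}^t\big(v^T(x_k-\bar x)\big)^2\le R^2\quad\text{for all unit vectors }v. \tag{6}$$

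*Remark 1:* Both conditions follow from stability. Suppose that the data are stationary with bounded mean, and that the map from $(e,v)$ to $(y,u)$ has bounded incremental $\ell_2$ gain. Take $\bar x=Ex_k$. Gaussian concentration gives (5), after enlarging $R$ independently of $d$. For fixed $v$, the square root of the left side of (6) is $O(\sqrt{d/t})$-Lipschitz in the noise. A net of the sphere then gives (6) with probability $1-e^{O(d)-\Omega(t/d)}$. □

For an affine function $\ell$ with slope $\alpha$, set $\|\ell\|^2=\ell(\bar x)^2+|\alpha|^2$. The next assumption is needed only for the parametric rate.

*Assumption 3:* The models are those in (4). For $1\le i\ne j\le p$, the functions $\ell_i^\circ/|\alpha_i^\circ|$ and $\pm\ell_j^\circ/|\alpha_j^\circ|$ are at distance at least $1/R$. Also, $|\alpha_i^\circ|\ge1/R$ for $1\le i\le p$. □

Finally, we consider the possibly discontinuous models

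$$f(x)=\lambda_{j(x)}(x),\qquad j(x)=\arg\max_{1\le j\le K}w_j(x), \tag{7}$$

where the $\lambda_j$ and $w_j$ are affine. For these, the following replaces Assumption 2.

*Assumption 4:* $f^\circ$ has the form (7). The coefficient vectors of $\lambda_j$ and $w_j$ have $\ell_1$ norms at most $R$ and $1$, respectively. For $k>-d$ we have $E\|x_k\|_\infty^{4K^2}\le R^{4K^2}$ and

$$P\big(|h(x_k)|\le\gamma\big)\le R\gamma,\qquad\gamma>0, \tag{8}$$

whenever $h=\lambda_i-\lambda_j$ or $h=w_i-w_j$ with $i\neq j$. □

Condition (8) holds if the coefficient of $y_{k-1}$ in each such $h$ is at least $1/R$ in modulus. It therefore holds, with some $R$, for almost every parameter value.

## III. POLYNOMIAL-TIME IDENTIFICATION

Let $0<\epsilon\le1/2$. In Theorems 1 and 2, $M=d/\epsilon$, and constants depend only on the list of links and on $R$. In Theorem 3, $M=dR/\epsilon$, and constants depend only on $K$. We count arithmetic operations, including square roots, exponentials and logarithms.

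*Theorem 1:* Under Assumptions 1 and 2, there is an algorithm that, given $t\ge M^C$ data, returns $\hat f=f(\cdot;\hat\theta)$ with $\hat\theta\in\Theta$ in $tM^C$ operations. With probability at least $1-\epsilon$:

(i) $J_t(\hat f)\le\min_{\theta\in\Theta}J_t(f(\cdot;\theta))+\epsilon$ and $\|\hat f-f^\circ\|_t^2\le\epsilon$;

(ii) if (6) holds, then $E_x(\hat f(x)-f^\circ(x))^2\le\epsilon$ for every distribution of $x$ satisfying (5).

For stationary data, (ii) bounds the excess generalization error studied in [1].

*Theorem 2:* Under Assumptions 1–3, there is an algorithm that, given $2t$ data with $t\ge M^C$, returns a model $\check f$ of the form (4) in $tM^C$ operations. With probability at least $1-\epsilon$, if (6) holds for both halves of the record, then

$$E_x\big(\check f(x)-f^\circ(x)\big)^2\le C\,\frac{d+\log(1/\epsilon)}{t}$$

for every distribution of $x$ satisfying (5).

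*Theorem 3:* Under Assumptions 1 and 4, there is an algorithm that, given $t\ge M^C$ data, returns a model $\hat f$ of the form (7), with at most $K$ modes, in $tM^C$ operations. With probability at least $1-\epsilon$, $\|\hat f-f^\circ\|_t^2\le\epsilon$.

The constants $C,c>0$ may change from line to line. Tolerances are negative powers of $M$, chosen in the order stated, with the lower bound on $t$ chosen last. An exponent may depend on earlier choices but not on later ones.

"With high probability" (w.h.p.) means outside an event of probability $c\epsilon$, where $c$ can be made small by enlarging $C$. Only a bounded number of such events occur. By Markov's inequality, the sample mean of $(1+|x_k|+|y_k|)^{4K^2}$ is at most $M^C$ w.h.p. We use this without further mention.

### A. Consequences of the noise

Let $\mu_k$ be the conditional law of $x_k$ given $\mathcal F_{k-d-1}$, and let $\mu=t^{-1}\sum_{k=1}^t\mu_k$. This random measure takes the place of a stationary distribution.

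Under Assumption 4, let $N_\varrho$ be the set where $|w_i-w_j|\le2\varrho$ for some $i\ne j$. Outside it, a displacement of length at most $\varrho$ does not change the mode. Put

$$\pi(\varrho)=\frac1t\sum_{k=1}^tP\big(x_j\in N_\varrho\text{ for some }k-d\le j<k\mid\mathcal F_{k-d-1}\big).$$

By (8), $E\pi(\varrho)\le M^C\varrho$. Under Assumption 2, put $N_\varrho=\emptyset$ and $\pi=0$.

*Lemma 1:* There is $\kappa\le CR^2$ such that, for every measurable $A\subset\mathbb R^d$ and every $s\in\mathbb R^d$,

$$\mu(A)\le e^{\kappa|s|^2}\mu(A+s)^{1/2}+\pi(|s|).$$

*Proof.* Condition on $\mathcal F_{k-d-1}$, and let $Z=(y_j,u_j)_{k-d\le j<k}$. Its density is $p(Z)\propto e^{-|\xi(Z)|^2/2}$, where $\xi(Z)$ is the vector of standardized noises computed from (2).

The regressor $x_k$ is a subvector of $Z$. Extend $s$ by zeros to a shift $\bar s$ of $Z$, and set $D=\xi(Z+\bar s)-\xi(Z)$. The components of $D$ at time $j$ depend only on earlier times. Hence $E\exp(\xi^TD-|D|^2/2)=1$.

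The shift moves $x_j$ by a vector $s_j$ with $|s_j|\le|s|$, and $\sum_j|s_j^{(i)}|^2\le|s|^2$ for each $i$. Let $L_i'$ be the largest modulus of the $i$-th slope coordinate among the pieces of $f^\circ$. Let $\Omega$ be the event that no $x_j$ with $k-d\le j<k$ lies in $N_{|s|}$. On $\Omega$,

$$|f^\circ(x_j+s_j)-f^\circ(x_j)|\le\sum_iL_i'|s_j^{(i)}|.$$

Minkowski's inequality gives $|D|\le L|s|$ on $\Omega$, where $L=1+\sum_i(L_i+L_i')\le CR$. Therefore

$$E\Big[1_\Omega\frac{p(Z)}{p(Z+\bar s)}\Big]=E\big[1_\Omega\,e^{\xi^TD+|D|^2/2}\big]\le e^{L^2|s|^2}.$$

By Cauchy–Schwarz, $P(x_k\in A,\ \Omega)\le e^{L^2|s|^2/2}\mu_k(A+s)^{1/2}$. Add $P(\Omega^c)$, average over $k$, and use concavity of the square root. □

*Lemma 2:* Fix $\psi(x,y)$, and let $\bar\psi(x)=E\psi(x,f^\circ(x)+e_1)$. The difference

$$\frac1t\sum_k\psi(x_k,y_k)-\int\bar\psi\,d\mu$$

has second moment at most $(2d+1)t^{-1}\max_kE\psi(x_k,y_k)^2$. If $0\le\psi\le1$ and $t>d$, it exceeds $\zeta$ in modulus with probability at most $2(d+1)e^{-ct\zeta^2/d}$.

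*Proof.* The term $\psi(x_k,y_k)-\int\bar\psi\,d\mu_k$ is $\mathcal F_k$-measurable and has zero mean given $\mathcal F_{k-d-1}$. Terms more than $d$ steps apart are thus uncorrelated, which proves the first claim. For the second, apply Azuma's inequality to each residue class modulo $d+1$. □

The next lemma is a standard martingale bound for least squares, as in [2].

*Lemma 3:* Let $\theta$ range over a set of diameter at most $M^C$ in dimension at most $Cd$. Suppose $|f_\theta(x)-f_{\theta'}(x)|\le M^C(1+|x|^2)|\theta-\theta'|$. Then w.h.p., for all $\theta$,

$$\tfrac12\|f_\theta-f^\circ\|_t^2-\chi_t\le J_t(f_\theta)-J_t(f^\circ)\le\tfrac32\|f_\theta-f^\circ\|_t^2+\chi_t,$$

where $\chi_t=M^C(\log t)/t$. The same holds for a union of boundedly many such families.

*Proof.* With $h=f_\theta-f^\circ$, the middle term equals $\|h\|_t^2-\frac2t\sum_ke_kh(x_k)$. For fixed $h$ and $a=\pm1/(4R^2)$, the variable

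$$\exp\Big(a\sum_ke_kh(x_k)-\tfrac12a^2R^2t\|h\|_t^2\Big)$$

has mean at most one. Thus, with probability at least $1-2e^{-b}$,

$$\frac2t\Big|\sum_ke_kh(x_k)\Big|\le\frac14\|h\|_t^2+\frac{8R^2b}{t}.$$

Apply this on a parameter net of mesh $1/(tM^C)$, with $b=Cd\log(tM)$. Every $h$ is within $1/t$ of a net function $h'$ in $\|\cdot\|_t$. The noise terms of $h$ and $h'$ differ by at most $M^C/t$, and $\|h'\|_t^2\le2\|h\|_t^2+2/t^2$. □

### B. Locating the affine pieces

Let $\lambda_1,\dots,\lambda_K$ be the affine pieces of $f^\circ$, with repetitions allowed. The polynomial $Q^\circ(x,y)=\prod_j(y-\lambda_j(x))$ vanishes on the graph of $f^\circ$. We look for any polynomial that approximately shares this property.

Define on polynomials the operator

$$T_\varsigma=\sum_{i\ge0}\frac{(-\varsigma/2)^i}{i!}\,\partial_y^{2i}.$$

Gaussian averaging in $y$ with variance $\sigma^2$ is $T_{-\sigma^2}$. Hence $E\,(T_{\sigma^2}H)(x,y+e_1)=H(x,y)$ for every polynomial $H$.

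Fix a tolerance $\zeta$. The algorithms are run for every $\varsigma$ in a grid of $[0,R^2]$ of mesh $\zeta M^{-C}$, and the resulting candidates are pooled. We analyze the grid value nearest to $\sigma^2$, and write $T=T_\varsigma$.

If $t\ge M^C\zeta^{-2}$, Lemma 2 and Chebyshev's inequality give the following w.h.p. For every monomial $H$ of degree at most $2K^2$, the three numbers

$$\frac1t\sum_k(TH)(x_k,y_k),\qquad\frac1t\sum_kH(x_k,f^\circ(x_k)),\qquad\int H(x,f^\circ(x))\,d\mu \tag{9}$$

differ by at most $\zeta$.

For a polynomial $Q$, let $\|Q\|_1$ and $\|Q\|_2$ be the norms of its coefficient vector, and set $\bar d=\binom{d+1+K}{K}$. Compute the minimizer $\hat Q$ of

$$\frac1t\sum_k\big(T(Q^2)\big)(x_k,y_k)+2\zeta\bar d\,\|Q\|_2^2 \tag{10}$$

among the polynomials $Q=y^K+\sum_{i<K}c_i(x)y^i$ of total degree $K$.

By (9), the first term in (10) is within $\zeta\bar d\|Q\|_2^2$ of $\int Q(x,f^\circ(x))^2d\mu$. So (10) is a positive definite quadratic form, and minimizing it amounts to solving a linear system. Grid values for which it is not positive definite are discarded.

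Comparison with $Q^\circ$ gives $\int\hat Q(x,f^\circ(x))^2d\mu\le M^C\zeta$. Consequently

$$A:=\{x:|\hat Q(x,f^\circ(x))|>\zeta^{1/4}\}\quad\text{satisfies}\quad\mu(A)\le M^C\zeta^{1/2}. \tag{11}$$

Let $\hat c_i$ be the coefficient polynomials of $\hat Q$, and define

$$G=\Big\{\nu\in\mathbb N_0^d:\sum_i\nu^{(i)}\le K\Big\},\qquad V(\nu)=\operatorname{span}\{\nabla\hat c_0(\nu),\dots,\nabla\hat c_{K-1}(\nu)\}.$$

These are at most $(d+1)^K$ computable subspaces, each of dimension at most $K$.

*Proposition 1:* Let $\lambda$ be an affine function with slope $a$, and let $0<\delta\le1$. Suppose that $x^*+\delta G$ is disjoint from $A$, and that $f^\circ=\lambda$ on it. Then, for some $\nu\in G$,

$$\operatorname{dist}(a,V(\nu))\le M^C\zeta^{1/(4K)}\,\frac{1+\|x^*\|_\infty}{\delta}.$$

*Proof.* A polynomial $b$ on $\mathbb R^d$ of degree at most $K$ has the Newton expansion $b(x)=\sum_{\nu\in G}(\Delta^\nu b)(0)\binom x\nu$, where $\Delta^\nu$ is the forward difference. Each $\binom x\nu$ has coefficient norm one, so

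$$\|b\|_1\le2^K|G|\max_G|b|. \tag{12}$$

Expand around $\lambda$:

$$\hat Q(x,\lambda(x)+s)=\sum_{i=0}^Kb_i(x)s^i,\qquad b_K=1. \tag{13}$$

By hypothesis, $|b_0|\le\zeta^{1/4}$ on $x^*+\delta G$. Applying (12) to $b_0(x^*+\delta\,\cdot)$ and changing variables back gives

$$\|b_0\|_1\le2^K|G|\,\zeta^{1/4}\Big(\frac{1+\|x^*\|_\infty}{\delta}\Big)^K=:\beta^K.$$

Let $i<K$ be the largest index with $\|b_i\|_1\le\beta^{K-i}$. Then $b_{i+1}\neq0$ and $\|b_i\|_1\le\beta\|b_{i+1}\|_1$. Choose $\nu\in G$ maximizing $|b_{i+1}|$.

For a unit vector $v\perp V(\nu)$, the derivative of $\hat Q(\cdot,y)$ along $v$ vanishes at $\nu$ for every $y$. Differentiating (13) along $v$ and comparing the coefficients of $s^i$ yields

$$\partial_vb_i(\nu)=(i+1)(a^Tv)\,b_{i+1}(\nu).$$

The left side has modulus at most $K^K\|b_i\|_1$. Using (12) for $b_{i+1}$, we get $|a^Tv|\le(2K)^K|G|\beta$. □

The index $i$ adapts to the approximate multiplicity of the root $\lambda$. This is why no separation of the pieces is required.

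### C. The continuous case

For a subspace $W$, let $P_W$ be the orthogonal projection onto it, and set

$$B_W(x',\varrho)=\{x:|P_W(x-x')|\le\varrho\}.$$

If $\dim W\le2r$, condition (5) implies

$$E\big[(1+|P_W(x-\bar x)|^2)\,1\{x\notin B_W(\bar x,\rho)\}\big]\le Ce^{-c\rho^2}. \tag{14}$$

Let $U$ be the span of the $\alpha_i^\circ$, so that $f^\circ$ and its pieces depend only on $P_Ux$. Fix $\rho\ge1\ge\tau>0$. Call a piece *visible* if it equals $f^\circ$ on $B_U(x',\tau^2)$ for some $x'\in B_U(\bar x,\rho+1)$. The visible slopes account for all the directions that matter.

*Lemma 4:* There is a subspace $U_0\subset U$ with two properties. Every unit vector of $U_0$ is a combination of visible slopes whose coefficient vector has length at most $1/\tau$. Moreover, the function

$$f_0(x)=f^\circ\big(\bar x+P_{U_0}(x-\bar x)\big)$$

satisfies $|f_0-f^\circ|\le C\rho\tau$ on $B_U(\bar x,\rho)$.

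*Proof.* Let $U_0$ be spanned by the eigenvectors of $\sum_ja_ja_j^T$ with eigenvalue at least $\tau^2$, the sum being over the visible slopes. The first property follows. Also, $|a_j^Tv|\le\tau$ for each visible slope and each unit vector $v\perp U_0$.

Work in $\bar x+U$, and let $\bar f$ be the average of $f^\circ$ over balls of radius $\tau$. Since $f^\circ$ is $C$-Lipschitz, $|\bar f-f^\circ|\le C\tau$.

Consider such a ball centered within distance $\rho$ of $\bar x$. By continuity, the active piece can change only on a hyperplane $\{\lambda_i=\lambda_j\}$ with $\lambda_i\ne\lambda_j$. At a point of the ball farther than $\tau^2$ from all these hyperplanes, the active piece is therefore visible. The remaining points occupy a fraction at most $C\tau$ of the ball. Hence $|\partial_v\bar f|\le C\tau$ at the center, for every unit $v\in U$ orthogonal to $U_0$.

Integrate this bound from $\bar x+P_U(x-\bar x)$ to $\bar x+P_{U_0}(x-\bar x)$. This segment is orthogonal to $U_0$, has length at most $\rho$, and stays within distance $\rho$ of $\bar x$. □

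*Proof of Theorem 1(i).* Choose $\rho=C\sqrt{\log M}$, then $\tau$, then $\zeta$. The algorithm computes $\hat Q$ and forms all the subspaces

$$V=V(\nu_1)+\dots+V(\nu_K),\qquad(\nu_1,\dots,\nu_K)\in G^K.$$

For each $V$ it lists a $\tau$-net of $\{\theta\in\Theta:\alpha_1,\dots,\alpha_r\in V\}$. It returns the listed model with the smallest cost (1). Since $\dim V\le K^2$, the list has at most $M^C$ elements.

We first show that one of these subspaces nearly contains all the visible slopes. Let $\delta=\tau^2/(2K)$. Let $\mathcal N$ be a $\tau^2/2$-net of the ball of radius $2\rho+1$ in $U$, and put $S=\mathcal N+\delta G$. Then $|S|\le M^C$, and $e^{\kappa|s|^2}\le M^C$ on $S$. For $\zeta$ small enough, Lemma 1 and (11) give

$$\mu\Big(\bigcup_{s\in S}(A-s)\Big)\le M^C\zeta^{1/4}<\frac12.$$

By (5), (14) and Markov's inequality, the set of $x\in B_U(\bar x,\rho)$ with $\|x\|_\infty\le M^C$ has $\mu$-measure at least $1/2$ w.h.p. It therefore contains a point $x^\dagger$ such that $x^\dagger+S$ is disjoint from $A$.

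For a visible piece with associated point $x'$, choose $s\in\mathcal N$ with $|P_U(x^\dagger+s-x')|\le\tau^2/2$. Proposition 1 applies with $x^*=x^\dagger+s$. Decreasing $\zeta$ if needed, some $V$ is within $\tau^2$ of every visible slope.

The model $f_0$ of Lemma 4 belongs to $\Theta$. Its slopes are $P_{U_0}\alpha_i^\circ$, and they are within $C\tau$ of $V$. Some listed model $\tilde f$ thus satisfies $|\tilde f(x)-f_0(x)|\le C\tau(1+|x|)$. Since $|f_0-f^\circ|\le C|P_U(x-\bar x)|$ everywhere,

$$(\tilde f-f^\circ)^2\le C\tau^2(\rho^2+|x|^2)+C|P_U(x-\bar x)|^2\,1\{x\notin B_U(\bar x,\rho)\}.$$

The right side is a fixed function of $x$. By (14) and Markov's inequality, $\rho$ and $\tau$ can be chosen so that its sample mean is at most $\epsilon/10$ w.h.p.

Finally, take $t$ large enough that $\chi_t\le\epsilon/10$. Lemma 3 gives

$$J_t(\hat f)\le J_t(\tilde f)\le J_t(f^\circ)+\epsilon/4,\qquad\min_\Theta J_t\ge J_t(f^\circ)-\epsilon/10,$$

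and $\|\hat f-f^\circ\|_t^2\le2(\epsilon/4+\epsilon/10)<\epsilon$. □

To pass to new data, we show that the trajectory fills every low-dimensional projection.

*Lemma 5:* Fix $1\le\rho\le C\sqrt{\log M}$ and $M^{-C}\le\varrho\le1$. For $t\ge M^{C'}$, the following holds w.h.p. whenever (6) does. For every $W$ with $\dim W\le2r$ and every $x'\in B_W(\bar x,\rho)$, the set $B_W(x',\varrho)$ contains a fraction at least

$$c_0\,\varrho^{4r}e^{-C_0\rho^2}$$

of the regressors. Here $c_0$ and $C_0$ do not depend on $\rho$ or $\varrho$.

*Proof.* Consider the functions $\min\{1,(2-|P_W(x-x')|/b)_+\}$, where $b\in\{\varrho/4,\varrho/2\}$ and $x'\in B_W(\bar x,\rho+2R\sqrt r)$. For any tolerance $\zeta'$, a subfamily of size $e^{Cd\log M}$ approximates each of them within $\zeta'(1+|x|)$. The sample mean and the $\mu$-mean of $|x|$ are at most $M^C$ w.h.p. By Lemma 2, the sample means and $\mu$-means of all these functions therefore agree within any prescribed negative power of $M$.

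By (6), half of the regressors lie in $B_W(\bar x,2R\sqrt r)$. Hence some $B_W(x'',\varrho/4)$ centered in that set contains a fraction $c\varrho^{2r}$ of them, and $\mu(B_W(x'',\varrho/2))\ge c\varrho^{2r}$. Lemma 1, with $s=P_W(x'-x'')$, gives

$$\mu\big(B_W(x',\varrho/2)\big)\ge c\varrho^{4r}e^{-C\rho^2}.$$

Returning to sample means proves the claim. □

*Proof of Theorem 1(ii).* Let $W$ be spanned by the $\alpha_i^\circ$ and the $\hat\alpha_i$. The function $h=\hat f-f^\circ$ is $C$-Lipschitz and depends only on $P_Wx$.

Run the algorithm with an accuracy smaller than both $\epsilon/2$ and $c_0\varrho^{4r+2}e^{-C_0\rho^2}$. This accuracy is still a negative power of $M$. By Lemma 5, each $B_W(x',\varrho)$ contains a regressor where $|h|\le\varrho$. Hence

$$|h|\le C\varrho\quad\text{on }B_W(\bar x,\rho). \tag{15}$$

Elsewhere $|h|\le C\varrho+C|P_W(x-\bar x)|$. By (14), $E_xh^2\le C\varrho^2+Ce^{-c\rho^2}$, which is at most $\epsilon$ for suitable $\rho$ and $\varrho$. □

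*Remark 2:* The shift structure of the regressors, the lower bound on $\sigma$, and the $\ell_1$ bound on the slopes were needed only in Lemma 1. Elsewhere, a Euclidean bound suffices. That lemma also holds, with $\kappa=1/2$, for independent regressors having an additive standard Gaussian component. Thus ReLU networks of any fixed size, with weights of bounded norm, can be learned in time polynomial in $d/\epsilon$ from all such regressors satisfying (5). □

### D. The parametric rate

*Proof of Theorem 2.* The true hinge hyperplanes lie within distance $2R^3$ of $\bar x$. Put $\rho_0=2R^3+2$, and let $W\supset U$ have dimension at most $2r$. In orthonormal coordinates on $W$, the systems allowed by Assumptions 2 and 3 lie in a compact set of systems with $p$ distinct hinges. This set does not depend on $d$.

There is consequently a constant $b>0$ with the following property. For each $i\ge1$, there are two sets $B_i^\pm$ of the form $B_W(x',b)$, contained in $B_W(\bar x,\rho_0)$ and at distance at least $b$ from all true hinges. The sign of $\ell_i^\circ$ is $\pm$ on $B_i^\pm$, and every other hinge has the same sign on both.

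*An excitation inequality.* Take affine functions $\lambda_0,\dots,\lambda_p$ with slopes in $W$, and set

$$h=\lambda_0+\sum_{i=1}^p\operatorname{sgn}(\ell_i^\circ)\lambda_i.$$

On $B_i^\pm$, $h$ equals an affine function $h_i^\pm$, and $h_i^+-h_i^-=2\lambda_i$. Some $h_i^\pm$ therefore has norm at least $c\max_j\|\lambda_j\|$. Its modulus is at least a constant times that norm on a subset $B_W(x'',c)$ of $B_i^\pm$. Lemma 5, with constant radii, gives

$$\frac1t\sum_{k\in I}h(x_k)^2\ge c\sum_{j=0}^p\|\lambda_j\|^2. \tag{16}$$

Here $I$ is any index set that omits at most $ct$ of the indices with $x_k\in\bigcup_iB_i^\pm$. Since $W$ can be chosen to contain the slopes of any given $\lambda_0,\dots,\lambda_p$, this applies to all of them simultaneously.

*The initial estimate.* Apply Theorem 1 to the first half of the record. We claim that, if $\varrho$ in (15) is a small enough constant, the $\hat\ell_i$ can be reordered and negated so that $\operatorname{sgn}\hat\ell_i=\operatorname{sgn}\ell_i^\circ$ on all the $B_j^\pm$.

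Otherwise, take counterexamples with $\varrho\to0$. Pass to a subsequence along which the true systems and the normalized functions $\hat\ell_i/\|\hat\ell_i\|$ converge, replacing an identically zero $\hat\ell_i$ by the constant one. Within the ball of radius $\rho_0$, the limiting true system is a uniform limit of the estimates. It is therefore locally affine off the zero sets of the $p$ limit functions. But it has a kink along each of $p$ distinct hyperplanes, so these must be the zero sets. The signs then agree eventually, a contradiction.

On the $B_j^\pm$, the function $\hat f-f^\circ$ now has the form of $h$, with $\lambda_0=\hat\ell_0-\ell_0^\circ$ and $\lambda_i=\hat\eta_i\hat\ell_i-\eta_i^\circ\ell_i^\circ$. By (16), $\|\lambda_i\|\le C\|\hat f-f^\circ\|_t$. Since $\hat\ell_i$ and $\ell_i^\circ$ have the same sign on a set where $|\ell_i^\circ|\ge b/R$, small error forces $\hat\eta_i=\eta_i^\circ$.

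For any prescribed tolerance $\delta$, we can thus ensure that

$$|\hat\ell_i(x)-\ell_i^\circ(x)|\le\delta(1+|x|)\quad\text{for all }x.$$

*The final regression.* In the second half, retain the samples with $|\hat\ell_i(x_k)|>\delta(1+|x_k|)$ for all $i\ge1$. Their estimated signs are correct. They obey an exact linear regression, whose unknowns are $\ell_0^\circ$ and the $\eta_i^\circ\ell_i^\circ$, with regressor

$$\psi_k=\big(1,\operatorname{sgn}\hat\ell_1(x_k),\dots,\operatorname{sgn}\hat\ell_p(x_k)\big)\otimes(1,x_k-\bar x).$$

Centering does not affect the fitted affine functions, so $\bar x$ need not be known. Set $\psi_k=0$ for discarded samples. Then $\psi_k$ is $\mathcal F_{k-1}$-measurable.

Let $\Sigma=\sum_k\psi_k\psi_k^T$ and $Y=\sum_ke_k\psi_k$. A sample in some $B_i^\pm$ is retained unless $2\delta(1+|x_k|)\ge b/R$. For small $\delta$, (6) shows that there are at most $ct$ such exceptions. By (16) and (6),

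$$ctI\preceq\Sigma\preceq CtI.$$

The self-normalized inequality [16, Theorem 1] states that, with probability at least $1-e^{-a}$,

$$Y^T(tI+\Sigma)^{-1}Y\le R^2\big(\log\det(I+\Sigma/t)+2a\big).$$

The least squares error therefore satisfies $|\Sigma^{-1}Y|^2\le C(d+\log(1/\epsilon))/t$ w.h.p.

Let $\check\lambda_0,\dots,\check\lambda_p$ be the fitted functions, and return $\check f=\check\lambda_0+\sum_i\hat\eta_i|\check\lambda_i|$. Then

$$|\check f-f^\circ|\le|\check\lambda_0-\ell_0^\circ|+\sum_{i=1}^p|\check\lambda_i-\eta_i^\circ\ell_i^\circ|.$$

Under (5), $E_x\ell(x)^2\le C\|\ell\|^2$ for every affine $\ell$, which completes the proof. □

### E. The discontinuous case

Without continuity, the slopes of the pieces do not determine the switching surfaces. We recover the pieces from Proposition 1 and the partition from a convex program.

*Proof of Theorem 3.* Let $\Lambda$ be a large power of $M$, and set $\omega=\Lambda^{-3}$. Choose $\delta$ and then $\zeta$ much smaller. Let $\mathcal J$ be the set of modes active at a fraction at least $\omega$ of the samples.

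*Listing the modes.* By Lemma 2, the region of each $j\in\mathcal J$ has $\mu$-measure at least $\omega/2$ w.h.p. By (8), Markov's inequality, Lemma 1 and (11),

$$\mu(N_{K\delta})+\sum_{\nu\in G}\mu(A-\delta\nu)\le M^C(\delta+\zeta^{1/4})<\omega/4,$$

provided that $\kappa K^2\delta^2\le1$. Also, $\mu(\|x\|_\infty>M^C/\omega)<\omega/4$ w.h.p.

The region of mode $j$ thus contains a point $x^*$ satisfying the hypotheses of Proposition 1, with $\|x^*\|_\infty\le M^C/\omega$. For small $\zeta$, the slope of $\lambda_j$ is within $\omega$ of some $V(\nu)$.

List all affine functions whose slope lies in an $\omega$-net of the radius-$R$ ball of some $V(\nu)$, and whose offset lies in an $\omega$-net of $[-R,R]$. This list has size $M^C$. It contains a function within $3\omega$ of each $\lambda_j$, $j\in\mathcal J$, in Euclidean coefficient norm.

*Fitting the partition.* For every tuple $(\tilde\lambda_j)$ of at most $K$ listed functions, define the polynomials

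$$\Pi(x)=\prod_{i<j}(\tilde\lambda_i-\tilde\lambda_j)^2,\qquad H_j(x,y)=\Pi(x)\prod_{i\ne j}\frac{y-\tilde\lambda_i}{\tilde\lambda_j-\tilde\lambda_i}.$$

Over affine functions $\tilde w_j$ with Euclidean coefficient norm at most $\Lambda$, minimize

$$\Gamma(\tilde w)=\frac1t\sum_k\Big[\Pi(x_k)\log\sum_je^{\tilde w_j(x_k)}-\sum_j\tilde w_j(x_k)(TH_j)(x_k,y_k)\Big].$$

This function is convex and $M^C$-Lipschitz. Projected gradient descent minimizes it within $1/\Lambda$ in $tM^C$ operations.

Consider the tuple approximating $(\lambda_j)_{j\in\mathcal J}$, and let $\Pi^\circ,H_j^\circ$ be built from the true pieces. For $j(x_k)\in\mathcal J$, put

$$q_k(\tilde w)=\frac{e^{\tilde w_{j(x_k)}(x_k)}}{\sum_{j\in\mathcal J}e^{\tilde w_j(x_k)}},$$

and put $q_k=0$ otherwise. We make three changes to $\Gamma$.

- Replacing $(TH_j)(x_k,y_k)$ by $H_j(x_k,f^\circ(x_k))$ costs at most $M^C\Lambda\zeta$, by (9).
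- Replacing $\tilde\lambda_j$ by $\lambda_j$ costs at most $M^C\Lambda\omega$.
- Deleting the samples with $j(x_k)\notin\mathcal J$ costs at most $M^C\Lambda\sqrt\omega$, by Cauchy–Schwarz.

These exponents do not depend on $\Lambda$. On the remaining samples, $H_j^\circ(x_k,f^\circ(x_k))=\Pi^\circ(x_k)1\{j=j(x_k)\}$. So $\Gamma$ is uniformly within $M^C\Lambda^{-1/2}$ of

$$\Gamma^\circ(\tilde w)=\frac1t\sum_{k:\,j(x_k)\in\mathcal J}\Pi^\circ(x_k)\log\frac1{q_k(\tilde w)}.$$

At $\tilde w_j=\Lambda w_j$, each logarithm is at most $\log K$. It is at most $Ke^{-\sqrt\Lambda}$ unless some $|w_i-w_j|\le\Lambda^{-1/2}$ at $x_k$. By (8), this exception concerns a fraction at most $M^C\Lambda^{-1/2}$ of the samples w.h.p. Cauchy–Schwarz gives $\Gamma^\circ(\Lambda w)\le M^C\Lambda^{-1/4}$. The computed minimizer $\hat w$ obeys a bound of the same form.

Put $\gamma=\Lambda^{-1/(8K^2)}$. By (8), $\Pi^\circ(x_k)\ge\gamma^{K^2}$ except at a fraction $M^C\gamma$ of the samples, w.h.p. Since $1-q\le\log(1/q)$,

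$$\frac1t\sum_k\big(1-q_k(\hat w)\big)\le K\omega+M^C\gamma+M^C\gamma^{-K^2}\Lambda^{-1/4}\le M^C\gamma. \tag{17}$$

*Selecting the model.* Each tuple yields a model $f^h$ of the form (7) and a smoothed model

$$f^s=\frac{\sum_je^{\hat w_j}\tilde\lambda_j}{\sum_je^{\hat w_j}}.$$

For the tuple just considered, $f^h$ selects the correct mode whenever $q_k>1/2$. Both models therefore differ from $f^\circ$ at $x_k$ by at most $M^C(1+|x_k|)(\omega+1-q_k)$. By (17) and Cauchy–Schwarz, their squared errors in $\|\cdot\|_t$ are at most $M^C\sqrt\gamma$. Fix $\Lambda$ so that this is at most $\epsilon/100$.

Discard the tuples with $\|f^h-f^s\|_t^2>\epsilon/25$. The tuple above survives. Among the survivors, select the one minimizing $J_t(f^s)$, and return its $f^h$.

Lemma 3 applies to the smoothed models. The selected one satisfies $\|f^s-f^\circ\|_t^2\le3\epsilon/100+4\chi_t\le\epsilon/25$. The triangle inequality finishes the proof. □

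### F. The role of the signal-to-noise ratio

Theorem 3 is polynomial in $R$, whereas Theorem 1 is not. The following adaptation of the set-splitting reduction of Blum and Rivest [17] shows that this difference is unavoidable.

*Proposition 2:* Unless NP = RP, no algorithm with bit complexity and data length polynomial in $dR/\epsilon$ achieves the conclusions of Theorem 1 for the link $F(z)=\min\{z_3,\max\{z_1,z_2,0\}\}$.

*Proof.* It is NP-hard to two-color $\{1,\dots,N\}$ so that no set in a given family is monochromatic. Associate with $i$ the $i$-th unit vector, labeled one. Associate with each set the centroid of its unit vectors, labeled zero.

Take $n=0$, $m=N+1$ and $\sigma=\sigma_u=1$. The nominal input cycles through these points, each followed by a marker equal to two, with all entries multiplied by $N^4$. Write a regressor as $N^4(\upsilon,\xi)$, where $\upsilon$ is the most recent entry.

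Given a valid coloring, let $\beta_{ji}=2$ if $i$ has color $j$, and $\beta_{ji}=-3N$ otherwise. Set

$$\ell_j=\sum_i\beta_{ji}\xi^{(i)}-5N(2-\upsilon)\quad(j=1,2),\qquad\ell_3=1.$$

At nominal regressors ending with the marker, $\max\{\ell_1,\ell_2\}$ equals two for unit vectors and is at most $-1$ for centroids. It is also at most $-1$ at all other nominal regressors, which we label zero.

Except with exponentially small probability, the dither therefore leaves $f^\circ(x_k)$ equal to the label throughout a record of polynomial length. The data can be simulated without knowing the coloring. Assumptions 1 and 2 hold with $R$ polynomial in $N$, and (6) holds with probability tending to one.

Apply conclusion (ii) to the uniform distribution on the nominal regressors ending with the marker. Choose $\epsilon$ inverse polynomial, so that every error is below $1/2$. Then $\hat\ell_3>1/2$ at every unit vector, and hence at every centroid. It follows that $\hat\ell_1,\hat\ell_2<1/2$ at every centroid.

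Give $i$ a color $j$ for which $\hat\ell_j>1/2$ at the $i$-th unit vector. Since $\hat\ell_j$ is affine, no set is monochromatic. □

## IV. CONCLUSIONS

For a fixed number of pieces, the noise that drives a PWARX system makes its identification computationally tractable. A noise-corrected decoupling polynomial reduces the search to polynomially many low-dimensional subspaces, even when that polynomial is not identifiable. The resulting guarantees hold for finite records, use bounds on the signals in place of mixing coefficients, and extend to discontinuous systems.

The results have three limitations. The system must belong to the model class, whereas [1] allows misspecification. The noise is Gaussian. The polynomial degrees are large, so the algorithms establish tractability rather than practical efficiency. Discontinuous systems whose modes may coincide are not covered, and remain open.
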